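# Posterior Sampling at the Random-Feature Width for Two-Layer Bayesian Neural Networks with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a Bayesian neural network is generally not log-concave, and sampling guarantees are scarce when the width is comparable to the sample size. In this paper, we study how wide a two-layer regression network must be for its posterior to be sampled in polynomial time. Two quantities govern the answer: the largest ridge leverage score $m$ of a neuron, and the kernel norm $\rho$ of the signal in the labels. We first show, assuming hardness of learning parity with noise, that sampling can be intractable at widths polynomially smaller than $m(1+\rho^2)$. We then consider an annealed Metropolis chain that integrates out the readout and resamples one neuron at a time. We prove that it samples the posterior in total variation, on average over the label noise, once the width exceeds $m(1+\rho^2)$ by a squared logarithm. The result needs no smoothness of the activation and no assumption on the inputs beyond the leverage bound, and the labels need not come from the model. With $n$ observations, bounded features, and fixed noise level and signal norm, width $O(n\log^2 n)$ therefore suffices. For smooth features in fixed dimension, any positive power of $n$ suffices. The guarantee covers regimes in which the posterior of the hidden weights is asymptotically singular to their prior.

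## 1 Introduction

Bayesian neural networks replace a trained weight vector by a posterior distribution, which in practice is explored by Markov chain Monte Carlo [17]. This posterior is high-dimensional and generally not log-concave, so it is difficult to certify that a chain has reached it. Width is known to help. If the data are fixed and the width $N$ tends to infinity, the posterior of the hidden weights approaches their prior [11], and sampling becomes trivial.

Much of the interest in these models lies outside that limit. When $N$ is comparable to the number $n$ of observations, statistical mechanics predicts departures from Gaussian process behavior [14]. Experiments suggest that sampling remains feasible there [6], while simulations with more data per neuron show signs of computational hardness [7]. The available theory does not locate the boundary. For instance, the polynomial-time guarantee of [16] requires a number of parameters quadratic in $n$, and its authors explain that they cannot prove the inequality that would make this condition linear. This leads to the following question:

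> *At what width, as a function of the data, does the posterior of a two-layer network become samplable in polynomial time?*

We answer this question for regression with Gaussian readout weights and the usual $N^{-1/2}$ normalization. The answer involves the maximal ridge leverage score $m$, which also controls how many random features are needed to approximate the limiting kernel [3, 5], and the kernel norm $\rho$ of the noiseless labels.

We begin with the obstructions. In Section 3, we show that labels drawn from the network prior can make sampling intractable at width $n^{1-\eta}$ (Proposition 3.1). A signal of norm $\rho$ moves the obstruction up to width nearly $m\rho^2$ (Proposition 3.2).

In Section 4, we show that a simple sampler succeeds just above these widths. Our main result (Theorem 4.1) requires $N\gtrsim m(\rho^2+\log^2\Theta)$, where $\Theta$ is polynomial in the problem parameters. The label noise, whose squared norm is of order $n$, costs only this logarithmic term. Corollary 4.1 gives explicit widths in common settings, and Proposition 4.1 shows that the posterior can be far from the prior at these widths.

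**Related Work.** Hron et al. [11] reparametrize the readout and prove convergence of the posterior to the prior as the width grows with the data fixed. In the same limit, Pezzetti et al. [22] show that the acceptance probabilities of function-space samplers tend to one. Both papers use the marginal likelihood that our chain targets. Tiwary et al. [24] study the benefit of width for sampling deep classifiers, which have a different likelihood and architecture.

McDonald and Barron [16] are closest in aim. They reduce sampling to log-concave problems when $Nd\gtrsim(\beta n)^2$, where $d$ is the input dimension and $\beta$ the inverse temperature. Their network has a smooth activation, an $\ell_1$-constrained prior, and fixed outer weights of order $1/N$. We obtain a near-linear condition for the standard Gaussian readout, and make no claim about the covariance conjecture in their model. Cryptographic hardness of learning periodic neurons was shown in [23].

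Our proof belongs to the line of work on spectral conditions for mixing [9, 20] and on annealing when such conditions hold only on typical sets [12]. Comparing a posterior with a better-behaved surrogate is also central to [19]. Our surrogate is defined by penalizing the residual in a dual formula for the likelihood, and it is used only in the analysis.

## 2 Model and Background

**Network and Collapsed Posterior.** Fix inputs $x_1,\dots,x_n$. A neuron has a parameter $w$ with prior $\mu$ and a measurable feature vector $\phi(w)=(\psi(w,x_k))_{k\le n}\in\mathbb R^n$. The model is
$$
y=N^{-1/2}\sum_{i=1}^N a_i\phi(w_i)+\sigma\xi,\qquad w_i\sim\mu,\quad a_i\sim\mathcal N(0,1),\quad \xi\sim\mathcal N(0,I_n),
$$
with all variables independent and $\sigma>0$. Integrating out $a$ gives the posterior $\pi_y\propto L_y\,\mu^{\otimes N}$ of $\mathbf w=(w_1,\dots,w_N)$, where
$$
L_y(\mathbf w)=\det\Sigma(\mathbf w)^{-1/2}e^{-y^\top\Sigma(\mathbf w)^{-1}y/2},\qquad
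\Sigma(\mathbf w)=\sigma^2I+\frac1N\sum_i\phi(w_i)\phi(w_i)^\top .
$$
Given $\mathbf w$ and $y$, the readout has an explicit Gaussian law. Sampling $\pi_y$ therefore yields the full posterior with the same total variation error.

**Leverage and Labels.** Let $\bar\Sigma=\sigma^2I+\mathbb E_\mu\phi\phi^\top$ and $\kappa=\|\bar\Sigma\|/\sigma^2$. We assume that, for some $m\ge1$,
$$
\phi(w)^\top\bar\Sigma^{-1}\phi(w)\le m\qquad\text{for all }w. \tag{1}
$$
If $|\psi|\le1$, then $m=\max(1,n/\sigma^2)$ is admissible for arbitrary inputs.

The observed labels need not follow the model. We assume only that
$$
y\sim\mathcal N(f,G),\qquad f^\top\bar\Sigma^{-1}f\le\rho^2,\qquad 0\preceq G\preceq2\bar\Sigma . \tag{2}
$$
This includes nonparametric regression with a fixed target in the kernel's Hilbert space. Indeed, if $f=\mathbb E_\mu[h(w)\phi(w)]$ with $\|h\|_{L^2(\mu)}\le\rho$, then $ff^\top\preceq\rho^2\bar\Sigma$ by Cauchy–Schwarz, and we take $G=\sigma^2I$. It also includes labels from the limiting Gaussian process, for which $f=0$ and $G=\bar\Sigma$. Labels drawn from the finite network itself will be called *teacher labels*.

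**On the Role of the Noise.** The main contribution of one neuron to the log-likelihood is of order $(\phi(w)^\top\Sigma^{-1}y)^2/N$. When $\Sigma$ is comparable to $\bar\Sigma$, Cauchy–Schwarz bounds this by a multiple of $m\,y^\top\bar\Sigma^{-1}y/N$. For noisy labels that is typically of order $mn/N$, which suggests quadratic width when $m\asymp n$.

For weights chosen independently of the noise, the same quantity is only of order $m(1+\rho^2)/N$. The posterior, however, does depend on the noise, and it may search among exponentially many neurons for those that correlate with it. The main work is to show that such neurons do not take over.

## 3 Computational Barriers Below the Threshold

Our lower bounds use the *parity network*: $\mu$ is uniform on $\{0,1\}^d$, the inputs lie in $\{0,1\}^d$, $\psi(w,x)=\cos(\pi w\cdot x)$, and $\sigma=1$. For distinct inputs, $\bar\Sigma=2I$, $m=n/2$, and $\kappa=2$.

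We use the decisional learning parity with noise (LPN) assumption [8]. Let $s$ and the inputs $x_k$ be independent and uniform on $\{0,1\}^d$, and let $b_k=(-1)^{s\cdot x_k}$ with each sign flipped independently with probability $1/200$. The assumption says that no randomized algorithm running in time $\mathrm{poly}(d)$ distinguishes these samples, with advantage $1/\mathrm{poly}(d)$, from samples with independent uniform signs.

The first obstruction occurs even when the model is correct. Proofs for this section are in Appendix A.

**Proposition 3.1.** *Assume LPN and fix $\eta\in(0,1)$. Consider the parity network with $d=\lceil n^{\eta/3}\rceil$, uniform inputs, width $N=\lfloor n^{1-\eta}\rfloor$, and teacher labels. No polynomial-time algorithm samples $\pi_y$ with expected total variation error at most $1/2$ for all large $n$.*

The second obstruction comes from a signal strong enough to pull a neuron onto a hidden feature.

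**Proposition 3.2.** *Assume LPN and fix $0<\eta<\gamma\le1$. No polynomial-time algorithm samples $\pi_y$ within total variation $1/2$ for all parity networks with distinct inputs, width $N=\lfloor n^{1+\gamma-\eta}\rfloor$, and labels satisfying (2) with $G=0$ and $\rho^2=n^\gamma/2$.*

Consequently, under LPN, a condition of the form $N\ge m^a(1+\rho^2)^b$, up to logarithms, can guarantee efficient sampling under (1)–(2) only if $a+b\gamma\ge1+\gamma$ for every $\gamma\in(0,1]$. This forces $a\ge1$, and it forces $b\ge1$ when $a=1$. The next section attains $a=b=1$.

## 4 Annealed Neuron Resampling Above the Threshold

**Definition of the Sampler.** We temper the marginal likelihood along the geometric path [18].

**Definition 4.1.** Draw $\mathbf w^0\sim\mu^{\otimes N}$. For $k=1,\dots,T$, set $\beta_k=\min(1,2k/T)$. Form $\mathbf w'$ from $\mathbf w^{k-1}$ by replacing a uniformly chosen neuron with a fresh draw from $\mu$. Set $\mathbf w^k=\mathbf w'$ with probability
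$$
\min\Big\{1,\big(L_y(\mathbf w')/L_y(\mathbf w^{k-1})\big)^{\beta_k}\Big\},
$$
and set $\mathbf w^k=\mathbf w^{k-1}$ otherwise.

A step takes one prior draw, one evaluation of $\phi$, and $O(n^2)$ arithmetic operations by rank-one updates. The sampler does not use $\bar\Sigma$, $m$, or $\rho$.

**A Total Variation Bound.** The following is our main result. It is proved in Appendix B.1.

**Theorem 4.1.** *There are an absolute constant $C_0$ and an absolute even integer $C_1$ with the following property. Assume (1) and (2), let $\varepsilon\in(0,1/2)$, and put $\Theta=nN\kappa/\varepsilon$. If*
$$
N\ge C_0\,m\,(\rho^2+\log^2\Theta), \tag{3}
$$
*then the sampler with $T=C_1N(n+N)$ steps satisfies*
$$
\mathbb E_y\,\mathrm{TV}\big(\mathrm{Law}(\mathbf w^T\mid y),\ \pi_y\big)\le\varepsilon .
$$

The proof has three ingredients.

- The first is a surrogate with weak interactions. We restrict each neuron to a polynomial-size random pool and penalize residuals that correlate with a pool element. Any two neurons then have conditional maximal correlation at most a small constant times $1/N$, provided that the other neurons keep $\Sigma$ bounded below. This gives a Poincaré inequality; see Lemmas B.1–B.5.
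- The second shows that the penalty is negligible. The surrogate's mean residual is an odd Lipschitz function of $y$, so Gaussian concentration controls its correlation with each neuron; see Lemmas B.6 and B.7.
- The third removes the pool. The surrogate's evidence is log-concave in $y$, which bounds the joint gain from any collection of neurons that the pool misses; see Lemma B.8. This step is why neither the input dimension nor a covering number appears in (3).

The next corollary, proved in Appendix B.2, makes the widths explicit.

**Corollary 4.1.** *Let $\sigma\le1$ and $\ell=\log(nN/(\sigma\varepsilon))$. The sampler has expected total variation error at most $3\varepsilon$ in each of the following cases, where $C$ is a large absolute constant.*

1. *The labels are teacher labels, (1) holds, and (3) holds with $\rho=0$.*
2. *$|\psi|\le1$, the labels satisfy (2), and $N\ge Cn\sigma^{-2}(\rho^2+\ell^2)$.*
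3. *$\mu=\mathcal N(0,I_d)$, $|x_k|\le1$, $|\psi(w,x)|\le1+|w\cdot x|$, the labels are teacher labels, and $N\ge Cn\sigma^{-2}\ell^3$.*
4. *$\mu$ is uniform on $[-1,1]^d$, each $\psi(\cdot,x_k)$ is continuous with $H^s$ norm at most $A$ for an integer $s>d/2$, the labels satisfy (2), and $N\ge C_{d,s,A}(n/\sigma^2)^{d/(2s)}(\rho^2+\ell^2)$.*

Case 1 matches the exponent in Proposition 3.1. Case 3 covers ReLU networks with Gaussian weights in every input dimension. Case 4 shows that width $n^\eta$ suffices, for every $\eta>0$, for tanh networks with bounded inputs when $d$, $\sigma$, $\rho$, and $\varepsilon$ are fixed.

**Beyond the Infinite-Width Regime.** Condition (3) does not force the posterior of the hidden weights to be close to the prior from which the chain starts. The proof of the following is in Appendix B.3.

**Proposition 4.1.** *Consider the parity network with $d=n$, standard basis vectors as inputs, and teacher labels. Let $n\log^3n\le N=o(n^2)$. For each fixed $\varepsilon$, Corollary 4.1 applies for all large $n$, while*
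$$
\mathbb E_y\,\mathrm{TV}(\pi_y,\mu^{\otimes N})\to1 .
$$

## 5 Discussion and Future Work

For signals of bounded kernel norm, a two-layer posterior can be sampled at width $m\log^2\Theta$. This is only a logarithmic factor above the usual sufficient width for random features to approximate the kernel. Stronger signals multiply $m$ by $\rho^2$, and under LPN neither factor can be polynomially improved in general. We know of no earlier polynomial-time guarantee for this model at near-linear width.

Several questions remain. When $m\asymp n$, the logarithmic factor leaves open the strictly proportional regime $N=Cn$. The lower bounds are conditional and concern one feature family, so particular activations may be tractable at smaller widths. Finally, the proof uses a single hidden layer and a Gaussian likelihood. With several layers, changing one early neuron is no longer a rank-one change of $\Sigma$, and a new interaction estimate would be needed.

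## A Proofs of Section 3

### A.1 Proof of Proposition 3.1

Suppose that such a sampler exists. Define a test that runs it and accepts if the output satisfies $y^\top\Sigma(\mathbf w)^{-1}y\le1.2n$. For an exact posterior sample, $(\mathbf w,y)$ has the joint law of the model, so this statistic is $\chi^2_n$. The test therefore accepts teacher labels with probability at least $1/2-o(1)$.

Let $\mathsf H_j$ be the law of the data when the first $j$ teacher feature vectors are replaced by independent uniform sign vectors. Under $\mathsf H_N$, given $a$, the labels are i.i.d. and independent of the inputs. Their variance and sub-Gaussian variance proxy equal $1+|a|^2/N=2+o_P(1)$. Hence $|y|^2\ge1.9n$ with high probability.

Let $P_{\mathbf w}$ project onto the span of the features of a fixed $\mathbf w$. When the variance proxy is at most $3$, linearizing the square with a standard Gaussian vector $g$ gives
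$$
\mathbb E e^{|P_{\mathbf w}y|^2/12}\le\mathbb Ee^{|P_{\mathbf w}g|^2/4}\le2^{N/2}.
$$
There are $2^{Nd}=e^{o(n)}$ configurations. With high probability, all of them therefore satisfy
$$
y^\top\Sigma(\mathbf w)^{-1}y\ge|y|^2-|P_{\mathbf w}y|^2\ge1.8n .
$$
So the test accepts $\mathsf H_N$ with probability $o(1)$. For uniform $j$, it distinguishes $\mathsf H_{j-1}$ from $\mathsf H_j$ with advantage at least $1/(3N)$.

We now embed LPN samples $(x_k,b_k)$ in neuron $j$, by a Bernoulli-to-Gaussian conversion of the type used in [15]. Generate $a$ and the other neurons as in $\mathsf H_j$. Put $c=a_j/\sqrt N$, and let $p_c$ be the density of $\frac12\mathcal N(c,1)+\frac12\mathcal N(-c,1)$. Let $h(Y)$ be $\tanh(cY)/0.99$, clipped to $[-1,1]$. Draw $Y_k$ with density $p_c(1+b_kh)$, by drawing from $p_c$ and keeping the sign with probability $(1+b_kh)/2$. Use $Y_k$ as the sum of neuron $j$ and the noise.

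For uniform signs this produces $\mathsf H_j$. For LPN signs with true parity $\chi_k$, the density of $Y_k$ is $p_c(1+0.99\chi_kh)$. This equals the density $p_c(Y)(1+\chi_k\tanh(cY))$ of $\mathcal N(c\chi_k,1)$ whenever $|cY|\le2$. Outside an event of probability $e^{-\Omega(\sqrt N)}$ we have $|c|\le N^{-1/4}$. The simulated data are thus within total variation $ne^{-\Omega(\sqrt N)}$ of $\mathsf H_{j-1}$. Since $n=\mathrm{poly}(d)$, this contradicts LPN. ∎

### A.2 Proof of Proposition 3.2

Take $d=\lceil n^{\min(\eta,\gamma-\eta)/3}\rceil$. Given LPN samples with secret $s$, set $y=n^{(\gamma-1)/2}b$ and $\chi=\phi(s)$. By Hoeffding's inequality and union bounds, with high probability the inputs are distinct and
$$
|b-\chi|^2\le n/25,\qquad \max_{w\ne s}(\chi\cdot\phi(w))^2\le4dn .
$$
Fix such data. Then $y^\top\bar\Sigma^{-1}y=n^\gamma/2$ and $\mathbb E_\mu(\chi\cdot\phi)^2=n$. Since $\Sigma\succeq I$, $\operatorname{tr}\Sigma=2n$, and $|y|^2\le n$, we also have $e^{-n}\le L_y\le1$.

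Let $\mathcal A$ be the set of configurations with no neuron equal to $s$. By the Chernoff bound, $\mathcal A\cap\{\chi^\top\Sigma\chi>3n\}$ has prior mass at most $e^{-N/(12d)}$. Its posterior mass is at most $e^{n-N/(12d)}=o(1)$.

Consider any other $\mathbf w\in\mathcal A$, and write $v_i=\phi(w_i)/\sqrt N$ and $u=\Sigma^{-1}y$. For $S\succeq I$ and $|v|\le1$, changing the covariance from $S$ to $S+vv^\top$ increases $\log L_y$ by
$$
\frac{(v^\top S^{-1}y)^2}{2(1+q)}-\frac12\log(1+q),\qquad q=v^\top S^{-1}v\le1. \tag{4}
$$
Since $\sum_i(u\cdot v_i)^2\le u^\top\Sigma u\le n\le N$, some $i$ has $|u\cdot v_i|\le1$. Take the first such $i$ and put $S=\Sigma-v_iv_i^\top$. As $v_i^\top S^{-1}y=(1+q)\,u\cdot v_i$, deleting this neuron lowers $\log L_y$ by at most $1$.

Cauchy–Schwarz gives $q_0:=\chi^\top S^{-1}\chi\ge n^2/(\chi^\top S\chi)\ge n/3$, and hence
$$
\chi^\top S^{-1}b\ge q_0-\sqrt{q_0}\,|b-\chi|\ge n/5 .
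$$
By (4), inserting $s$ at position $i$ raises $\log L_y$ by at least $n^\eta/100-1$. The replacement map is at most $2^d$-to-one and the prior is uniform. Thus these configurations have posterior mass at most $2^de^{2-n^\eta/100}=o(1)$.

A sampler with error $1/2$ therefore outputs a neuron with $\phi(w_i)\cdot b\ge n/2$ with probability at least $1/2-o(1)$. For uniform signs, such a neuron exists with probability at most $2^de^{-n/8}$. This contradicts LPN. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

We first analyze a surrogate posterior on a finite pool of neurons. We then compare it with the true posterior and with the sampler.

**Notation.** Multiply labels and features by $\bar\Sigma^{-1/2}$, which changes $L_y$ only by a constant factor. Identify a neuron with $v=\bar\Sigma^{-1/2}\phi(w)/\sqrt N$, and set $B=\sigma^2\bar\Sigma^{-1}$ and $\alpha=m/N$. Then
$$
\Sigma=B+\sum_iv_iv_i^\top,\qquad |v|^2\le\alpha,\qquad \kappa^{-1}I\preceq B\preceq I,\qquad B+N\,\mathbb E_\mu vv^\top=I .
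$$
The labels are $y=f+g$, with $|f|\le\rho$ and $g$ centered Gaussian of covariance at most $2I$. Put
$$
\delta=\Theta^{-20},\qquad r=1/\delta,\qquad t=6\sqrt\alpha\,(6\rho+82\log\Theta).
$$
The letter $C$ denotes absolute constants that do not depend on $C_0$. By taking $C_0$ large, we may assume that $t$ is smaller, and $N$ larger, than any given absolute constant. We may also assume that
$$
6\sqrt\alpha\le t,\qquad m,\rho^2\le N,\qquad T\le\Theta^3,\qquad e^{-N}\le\delta,\qquad n\sqrt\kappa\,e^{-1/(128\alpha)}\le\delta/10 .
$$
A chi-square tail bound shows that $\mathcal Y=\{|y|^2\le18(n+N)\}$ has probability at least $1-e^{-N}$. On $\mathcal Y$ we have $|y|\le\Theta$.

We use the matrix Chernoff inequality [25, Theorem 1.1] in the following form. Let $X$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $\alpha$.

- If $\mathbb EX\succeq cI$, then $\mathbb P(\lambda_{\min}(X)\le c/2)\le De^{-c/(8\alpha)}$.
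- If $\mathbb EX=I$, then $\mathbb P(\lambda_{\max}(X)\ge2)\le De^{-1/(3\alpha)}$.

A deterministic positive semidefinite summand of any norm is allowed, since it can be split into small pieces.

**The Pool and the Surrogate.** A *pool* $\mathcal P$ consists of $M$ independent draws from $\mu$ for each site $i\le N$. It is independent of $y$, and $\Theta^{20}\le M\le2\Theta^{20}$. Let $\mu_i$ be the uniform law on the entries at site $i$. Define
$$
Z_{\mathcal P}(y)=\int L_y\,d\bigotimes_i\mu_i,\qquad \pi_{\mathcal P}=\frac{L_y\bigotimes_i\mu_i}{Z_{\mathcal P}(y)} .
$$
Call the pool *regular* if $\frac12I\preceq B+N\mathbb E_{\mu_i}vv^\top\preceq2I$ for every $i$. By Chebyshev's inequality in Frobenius norm, this fails with probability at most $4Nm^2/M\le\Theta^{-16}$.

Through Lemma B.7, fix a regular pool and $\beta\in[0,1]$, and let $|y|\le r$. Let $z$ range over the $2NM$ vectors $\pm v/(6\sqrt\alpha)$ with $v$ in the pool, so that $|z|\le1/6$. For $S\succeq B$, define
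$$
R(u)=\omega\sum_ze^{u\cdot z},\quad\omega=\frac{\delta e^{-6\rho}}{2NM},\qquad
Q(S)=\max_u\Big\{u\cdot y-\tfrac12u^\top Su-R(u)\Big\}.
$$
Write $u(S)$ for the maximizer and $H(S)=S+\nabla^2R(u(S))$. Without the penalty, $Q(S)$ would be $\frac12y^\top S^{-1}y$.

Comparison with $u=0$ gives $R(u(S))\le R(0)+\kappa r^2/2\le\kappa r^2$. Hence $u(S)\cdot z\le\log(\kappa r^2/\omega)\le6\rho+82\log\Theta$ for every $z$. Also, $\frac d{ds}Q(S+svv^\top)=-\frac12(u(S+svv^\top)\cdot v)^2$. Every pool element $v$ therefore satisfies
$$
|u(S)\cdot v|\le t,\qquad 0\le Q(S)-Q(S+vv^\top)\le t^2/2. \tag{5}
$$

Define the surrogate energy and its Gibbs measure by
$$
E(\mathbf w)=\frac12\sum_{j=1}^n\log\max\{\lambda_j(\Sigma),1/36\}+Q(\Sigma),\qquad \hat\nu\propto e^{-\beta E}\bigotimes_i\mu_i .
$$
Adding a neuron raises each eigenvalue, and raises their sum by at most $\alpha$. So it raises the first term by at most $18\alpha\le t^2/2$. With (5), changing one site changes $E$ by at most $t^2$. Consequently,
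$$
\text{given any set of other sites, site }i\text{ has }\hat\nu\text{-density in }[e^{-t^2},e^{t^2}]\subset[\tfrac12,2]\text{ with respect to }\mu_i. \tag{6}
$$

Split the sites into three blocks $I_1,I_2,I_3$ of size at least $N/4$. Call block $l$ *good* if $B+\sum_{i\in I_l}v_iv_i^\top\succeq I/36$. Let $\Omega_l$ be the event that both blocks other than $l$ are good, and let $\Omega_0$ be the event that all three are good. The *surrogate posterior* $\nu=\nu_\beta$ is $\hat\nu$ conditioned on $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$.

**Interaction Estimates.** We first control the response of $u$ to one neuron. Fix $S\succeq B$ with $S\succeq I/36$, and write
$$
u_0=u(S),\quad H=H(S),\quad \|a\|^2=a^\top Ha,\quad\|c\|_*^2=c^\top H^{-1}c,\quad\omega_z=\omega e^{u_0\cdot z}.
$$
Then $\|z\|_*\le1$ and $\|v\|_*\le t$. For vectors $a$ and scalars $c_z$,
$$
\sum_z\omega_z(a\cdot z)^2\le\|a\|^2,\qquad
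\Big\|\sum_z\omega_zc_zz\Big\|_*^2\le\sum_z\omega_zc_z^2,\qquad
\mathbb E_{\mu_i}(a\cdot v)^2\le\frac{72\|a\|^2}N. \tag{7}
$$
The first bound follows from the definition of $H$, the second from the first by duality, and the third from regularity of the pool.

Let $q(x)=e^x-1-x$, so that $0\le q(x)\le x^2$ for $|x|\le1$. At $u_0+a$, the objective defining $Q(S+vv^\top)$ equals $Q(S)-\Gamma(a)-h_v(a)$, where
$$
\Gamma(a)=\tfrac12a^\top Sa+\sum_z\omega_zq(a\cdot z),\qquad h_v(a)=\tfrac12\big((u_0+a)\cdot v\big)^2 .
$$
As in generalized self-concordance [4], $e^{-1}H\preceq\nabla^2\Gamma(a)\preceq eH$ when $\|a\|\le1$. Suppose that $\Phi-\Gamma$ is smooth and convex and that $\|\nabla\Phi(0)\|_*<1/e$. Along each ray from the origin, the derivative of $\Phi$ is then positive beyond distance $e\|\nabla\Phi(0)\|_*$. Hence
$$
\|\arg\min\Phi\|\le e\|\nabla\Phi(0)\|_*. \tag{8}
$$

**Lemma B.1.** *For $v$ in the pool, let $d_v=u(S+vv^\top)-u_0$. Then $\|d_v\|\le t$ and $H(S+vv^\top)\preceq3H$. For every site $i$ and vector $c$,*
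$$
\mathbb E_{\mu_i}(c\cdot d_v)^2\le100t^2\|c\|_*^2/N .
$$

*Proof.* Applying (8) to $\Gamma+h_v$ gives $\|d_v\|\le et^2\le t$. Thus $H(S+vv^\top)=\nabla^2\Gamma(d_v)+vv^\top\preceq(e+t^2)H$. The optimality condition is
$$
Hd_v+\sum_z\omega_zq(d_v\cdot z)z+\tau_vv=0,\qquad \tau_v=(u_0+d_v)\cdot v, \tag{9}
$$
and $|\tau_v|\le t$ by (5).

Let $D^2=\sup_{\|c\|_*\le1}\mathbb E_{\mu_i}(c\cdot d_v)^2$. Fix $\|c\|_*\le1$ and put $a=H^{-1}c$, so that $\|a\|\le1$. By Cauchy–Schwarz and (7),
$$
\Big(\sum_z\omega_zq(d_v\cdot z)\,a\cdot z\Big)^2\le t^2\sum_z\omega_z(a\cdot z)^2(d_v\cdot z)^2 .
$$
The expectation of the right side is at most $t^2D^2$. Taking the inner product of (9) with $a$ now gives $D\le tD+t\sqrt{72/N}$. Hence $D\le10t/\sqrt N$. ∎

Write $\mathrm{cor}(X,X')$ for the maximal correlation, that is, the supremum of $\mathrm{Cov}(F(X),F'(X'))$ over functions of variance at most one. The interaction between two neurons can be much larger than $1/N$ pointwise. The next lemma shows that its operator norm is small.

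**Lemma B.2.** *Fix all sites except $i\neq j$, and suppose that $S=B+\sum_{k\ne i,j}v_kv_k^\top\succeq I/36$. Under $\hat\nu$, sites $i$ and $j$ have conditional maximal correlation at most $Ct^2/N$.*

*Proof.* Let $v,v'$ be the two values. Abbreviate $d=d_v$, $d'=d_{v'}$, $p_z=d\cdot z$, and $p'_z=d'\cdot z$. Define the kernels
$$
k_0=d^\top Hd',\qquad k_1=\sum_z\omega_zp_z^2p_z'^2+(v\cdot d')^2+(v'\cdot d)^2+(v^\top S^{-1}v')^2+k_0^2 .
$$
Both are bounded by $Ct^2$. Lemma B.1 and (7) give $\sup_v\mathbb E_{v'}k_1\le Ct^2/N$, and the same holds with $v$ and $v'$ exchanged. By Schur's test, any kernel dominated by $k_1$ has operator norm at most $Ct^2/N$ from $L^2(\mu_j)$ to $L^2(\mu_i)$. Lemma B.1 also gives $\|\mathbb E_{\mu_i}[F(v)d_v]\|\le10tN^{-1/2}\|F\|_{L^2}$, so $k_0$ has operator norm at most $100t^2/N$.

Let $\Phi=\Gamma+h_v+h_{v'}$. Expanding, and using (9) for both $v$ and $v'$, we find
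$$
\begin{aligned}
&\Phi(d+d')-(\Gamma+h_v)(d)-(\Gamma+h_{v'})(d')\\
&\quad=d^\top Sd'+\sum_z\omega_z(e^{p_z}-1)(e^{p_z'}-1)+\tau_v\,v\cdot d'+\tau_{v'}\,v'\cdot d+\tfrac12(v\cdot d')^2+\tfrac12(v'\cdot d)^2\\
&\quad=-k_0+\sum_z\omega_zq(p_z)q(p_z')+\tfrac12(v\cdot d')^2+\tfrac12(v'\cdot d)^2 .
\end{aligned}
$$
The same two optimality conditions give
$$
\nabla\Phi(d+d')=\sum_z\omega_z(e^{p_z}-1)(e^{p'_z}-1)z+(v\cdot d')v+(v'\cdot d)v' .
$$
Its squared dual norm is at most $Ck_1$, by (7). Both $d+d'$ and, by (8), the minimizer of $\Phi$ lie in the unit ball. Strong convexity there gives $0\le\Phi(d+d')-\min\Phi\le Ck_1$. Therefore
$$
Q(S+vv^\top+v'v'^\top)-Q(S+vv^\top)-Q(S+v'v'^\top)+Q(S)=k_0+O(k_1).
$$
The corresponding mixed difference of $\frac12\log\det$ is
$$
\frac12\log\Big(1-\frac{(v^\top S^{-1}v')^2}{(1+v^\top S^{-1}v)(1+v'^\top S^{-1}v')}\Big)=O(k_1).
$$

It follows that the conditional density of the pair with respect to $\mu_i\otimes\mu_j$ has the form $c\,b(v)b'(v')(1+k(v,v'))$. Here $b$ and $b'$ are probability densities, $b,b',c$ lie in $[\frac12,2]$, and $k=-\beta k_0+O(k_1)$. Thus $|k|\le\frac12$, and $k$ has operator norm at most $Ct^2/N$.

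Center $F$ and $F'$ under $b\mu_i$ and $b'\mu_j$. Only $k$ then contributes to $\mathbb E[FF']$, $\mathbb EF$, and $\mathbb EF'$. So $|\mathrm{Cov}(F,F')|$ is at most $Ct^2/N$ times the product of the standard deviations under $b\mu_i$ and $b'\mu_j$. These measures are within constant factors of the true marginals, which proves the claim. ∎

**A Poincaré Inequality for the Surrogate.** Lemma B.2 needs a lower bound on $S$, which a good block provides. We next show that bad blocks are rare. Let $s(\mathbf w)$ be the number of eigenvalues of $\Sigma(\mathbf w)$ below $1/36$.

**Lemma B.3.** *Under $\hat\nu$, given any values of two blocks, the third is bad with probability at most $\delta/10$. Moreover, $\hat\nu[\kappa^{s/2}\mathbf 1_{\Omega^c}]\le\delta$.*

*Proof.* Reveal the sites of block $l$ one at a time. By (6), each conditional law is an equal mixture of $\mu_i$ and another law. The block matrix can therefore be coupled to dominate
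$$
X=B+\sum_{i\in I_l}\epsilon_iv_i'v_i'^\top,
$$
with independent fair bits $\epsilon_i\in\{0,1\}$ and independent $v_i'\sim\mu_i$. Regularity gives $\mathbb EX\succeq I/16$.

Consider the $k$-th additive compound of $X$. This is a matrix of size $\binom nk$, linear in $X$, whose eigenvalues are the sums of $k$ eigenvalues of $X$ with distinct indices. The compound of $vv^\top$ is positive semidefinite with norm at most $\alpha$. The compound of $\mathbb EX$ is at least $(k/16)I$. Matrix Chernoff yields
$$
\mathbb P(X\text{ has at least }k\text{ eigenvalues below }1/36)\le\big(ne^{-1/(128\alpha)}\big)^k\le\Big(\frac{\delta}{10\sqrt\kappa}\Big)^k .
$$
The case $k=1$ is the first claim. Since $\Sigma$ dominates each block matrix, the second expectation is at most $3\delta/10+\sum_{k\ge1}(\delta/10)^k\le\delta$. ∎

We need three general facts. The first is the projection argument of [10, 13]. The second combines a trickle-down recursion as in [20] with tensorization as in [21].

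**Lemma B.4.** *Let $X_1,\dots,X_k$, with $k\le N$, have a positive joint law on a finite product set. Suppose that each pair has maximal correlation at most $\theta$ given any values of all other variables.*

1. *For every $F$, $(1-(k-1)\theta)\mathrm{Var}F\le\sum_i\mathbb E\,\mathrm{Var}(F\mid X_{-i})$.*
2. *Suppose also that $16N\theta\le1$, and that each pair has maximal correlation at most $1/2$ given any subset of the others. Then $\mathrm{cor}(X_J,X_{J'})\le2N\theta$ for disjoint sets $J,J'$.*

*Separately, let $(X,X')$ be a pair with $\mathbb P(X\notin\mathcal G\mid X')\le\delta$ and $\mathbb P(X'\notin\mathcal G'\mid X)\le\delta$.*

3. *Conditioned on $\mathcal G\times\mathcal G'$, its maximal correlation is at most $(\mathrm{cor}(X,X')+\delta^2)/(1-\delta)$.*

*Proof.* (1) Let $\Pi_i=I-\mathbb E[\,\cdot\mid X_{-i}]$. Given the other variables, the centered functions of $X_i$ and of $X_j$ form subspaces whose angle has cosine at most $\theta$. So the spectrum of $\Pi_i+\Pi_j$ lies in $\{0\}\cup[1-\theta,2]$. This gives
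$$
\Pi_i\Pi_j+\Pi_j\Pi_i\succeq-\theta(\Pi_i+\Pi_j).
$$
Summing over pairs, $\Pi=\sum_i\Pi_i$ satisfies $\Pi^2\succeq(1-(k-1)\theta)\Pi$. Its kernel consists of the constants, and the claim follows.

(2) Let $\theta_j$ be the largest conditional maximal correlation of a pair when exactly $j$ other variables are left free. Decomposing the covariance according to one free variable gives $\theta_j\le\theta_{j-1}+\theta_j^2$. Since $\theta_j\le1/2$, we have $\theta_j\le2\theta_{j-1}$, and thus $\theta_j\le\theta_{j-1}+4\theta_{j-1}^2$. By induction, $\theta_j\le\theta+16j\theta^2\le2\theta$.

For a function $F$ of a variable $Y$, reveal $X_J$ one coordinate at a time. The martingale increment of $\mathbb E[F\mid\cdot\,]$ at coordinate $i$ has variance at most $c_i^2\,\mathrm{Var}F$, where $c_i$ bounds $\mathrm{cor}(X_i,Y)$ given the earlier coordinates. Thus $\mathrm{cor}(X_J,Y)^2\le\sum_ic_i^2$. Using this twice gives $\mathrm{cor}(X_J,X_{J'})^2\le|J||J'|(2\theta)^2$.

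(3) Let $F,F'$ be centered with unit variance under the conditioned law, and extend them by zero. Put $P=\mathbb P(\mathcal G\times\mathcal G')$. Then $\mathbb EF^2\le P/(1-\delta)$ and $|\mathbb EF|=|\mathbb E[F\mathbf 1_{X'\notin\mathcal G'}]|\le\delta(\mathbb EF^2)^{1/2}$. The same holds for $F'$. Now use $\mathbb E[FF']=\mathrm{Cov}(F,F')+\mathbb EF\,\mathbb EF'$ and divide by $P$. ∎

Write $\mathrm{Var}_i$ for the variance under $\hat\nu$ given all sites except $i$. Define $\mathrm{Var}_{I_l}$ in the same way for a block.

**Lemma B.5.** *For every function $F$ on $\Omega$,*
$$
\mathrm{Var}_\nu F\le58\sum_{l=1}^3\sum_{i\in I_l}\nu[\mathbf 1_{\Omega_l}\mathrm{Var}_iF].
$$

*Proof.* Condition on one good block. Lemma B.2 applies to every pair of remaining sites, with $\theta=Ct^2/N$. By (6), each conditional pair law dominates $e^{-2t^2}$ times the product of its marginals, so its maximal correlation is at most $1/2$. Lemmas B.3 and B.4(2)–(3) show that the other two blocks, conditioned to be good, have maximal correlation at most $1/4$.

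Let $c=\nu[F\mid\Omega_0]$ and $V=\sum_l\nu[\mathbf 1_{\Omega_l}\mathrm{Var}_{I_l}F]$. Apply Lemma B.4(1) to the three blocks on the product set $\Omega_0$. Since $\mathbb P(\mathcal G)\mathrm{Var}(F\mid\mathcal G)\le\mathrm{Var}F$ for any event $\mathcal G$, we obtain
$$
\nu[\mathbf 1_{\Omega_0}(F-c)^2]\le2V .
$$
Whenever $\mathbb P(\mathcal G)\ge1/2$, integrating $(\mathbb EF-c)^2\le2(F-c)^2+2(F-\mathbb EF)^2$ over $\mathcal G$ gives
$$
\mathbb E(F-c)^2\le5\,\mathrm{Var}F+4\,\mathbb E[\mathbf 1_{\mathcal G}(F-c)^2].
$$
Use this conditionally on each $\Omega_l$, with $\mathcal G$ the event that block $l$ is good. Summing over $l$ yields $\mathrm{Var}_\nu F\le5V+24V$. Finally, Lemma B.4(1) gives $\mathrm{Var}_{I_l}F\le2\sum_{i\in I_l}\hat\nu[\mathrm{Var}_iF\mid\text{other blocks}]$ on $\Omega_l$. ∎

**The Residual and the Size of the Penalty.** Define
$$
U=u(\Sigma(\mathbf w)),\qquad \bar u(y)=\nu[U],\qquad \tilde Z(y)=\int_\Omega e^{-E}\,d\bigotimes_i\mu_i .
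$$
Extend $\bar u$ to $\mathbb R^n$ by first projecting onto the ball $|y|\le r$.

**Lemma B.6.** *The map $\bar u$ is odd and $36$-Lipschitz. On the ball $|y|\le r$, the function $\log\tilde Z$ is concave, and its gradient is $-\bar u$ taken at $\beta=1$. For every $z$, $\nu[e^{z\cdot U}]\le2e^{z\cdot\bar u(y)}$.*

*Proof.* Let $A=H(\Sigma(\mathbf w))^{-1}$, so that $A\preceq36I$ on $\Omega$. For $i\in I_l$, Lemma B.1 and (6) give $\mathrm{Var}_i(c\cdot U)\le Ct^2c^\top Ac/N$ on $\Omega_l$. By Lemma B.5,
$$
\mathrm{Cov}_\nu(U)\preceq Ct^2\nu[A]\preceq\nu[A].
$$
Neither $\Omega$ nor $R$ depends on $y$. Since $\nabla_yE=U$ and $\nabla_yU=A$, we get
$$
0\preceq\nabla\bar u=\nu[A]-\beta\,\mathrm{Cov}_\nu(U)\preceq36I
$$
on the ball, and $\nabla\log\tilde Z=-\bar u$ when $\beta=1$. This proves concavity and the Lipschitz bound. Oddness holds because $R$ is even.

For the last claim we follow [1]. Put $X=z\cdot(U-\bar u)$ and $\Lambda(s)=\nu[e^{sX}]$ for $s\in[0,1]$. Since $|z\cdot d_v|\le t$, Lemma B.1 gives $\mathrm{Var}_i(e^{sX/2})\le Cs^2t^2e^{sX}/N$ on $\Omega_l$. Lemma B.5 then gives $\Lambda(s)-\Lambda(s/2)^2\le s^2\Lambda(s)/4$. Iterating, and using $\nu[X]=0$,
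$$
\Lambda(1)\le\prod_{k\ge0}(1-4^{-k-1})^{-2^k}\le e^{2/3}<2 . \qquad ∎
$$

On $\Omega$, write $L_y=e^{-E-\Delta}$, where $\Delta=\frac12y^\top\Sigma^{-1}y-Q(\Sigma)\ge0$. Put $\bar\Delta_\beta=\nu_\beta[\min(1,\Delta)]$.

**Lemma B.7.** *For every $\beta\in[0,1]$, $\mathbb E_y[\mathbf 1_{|y|\le r}\bar\Delta_\beta]\le C\delta$. For every fixed $v$ with $|v|^2\le\alpha$, $\mathbb E_ye^{(\bar u(y)\cdot v)^2}\le2$. For all $|y|\le r$,*
$$
(1-\bar\Delta_1)\tilde Z\le Z_{\mathcal P}\le(1+2\delta)\tilde Z,\qquad \mathrm{TV}(\pi_{\mathcal P},\nu_1)\le\bar\Delta_1+2\delta. \tag{10}
$$

*Proof.* Optimality gives $y-\Sigma U=\nabla R(U)$. Since $|\nabla R|\le R/6$ and $\Sigma^{-1}\preceq36I$ on $\Omega$,
$$
\Delta=R(U)+\tfrac12\nabla R(U)^\top\Sigma^{-1}\nabla R(U)\le R(U)+\tfrac12R(U)^2 .
$$
Hence $\min(1,\Delta)\le2R(U)$.

For any vector $c$, Lemma B.6 gives $|c\cdot\bar u(f+g)-c\cdot\bar u(g)|\le36\rho|c|$. By oddness, $c\cdot\bar u(g)$ has mean zero. By Gaussian concentration, it is sub-Gaussian with variance proxy $2\cdot36^2|c|^2$. Taking $c=v$ proves the second claim, because $\alpha(1+\rho^2)$ is small. Taking $c=z$ gives $\mathbb E_ye^{z\cdot\bar u(y)}\le e^{6\rho+36}$. With Lemma B.6 and the choice of $\omega$, this proves the first claim.

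Everywhere we have $L_y\le\kappa^{s/2}e^{-E}$. By Lemma B.3, $\Omega^c$ thus contributes at most $2\delta\tilde Z$ to $Z_{\mathcal P}$. The set $\Omega$ contributes $\tilde Z\,\nu_1[e^{-\Delta}]$, which lies between $(1-\bar\Delta_1)\tilde Z$ and $\tilde Z$. Finally, $\pi_{\mathcal P}\ge e^{-\Delta}\nu_1/(1+2\delta)$, which gives the total variation bound. ∎

**Removing the Pool.** A pool of polynomial size could miss rare neurons that carry most of the posterior mass. To exclude this, we insert a posterior sample into the pool, as in conditional importance sampling [2]. We then bound the relative entropy of the insertion by half of itself plus a small error.

**Lemma B.8.** *Let $M=\lceil\Theta^{20}\rceil$, and let $P_0$ be the law of a pool $\mathcal P^+$ with $M+1$ entries per site. Then*
$$
\mathbb E_y\big[\mathbf 1_{\mathcal Y}\,\mathrm{TV}(\mathbb E_{P_0}\pi_{\mathcal P^+},\pi_y)\big]\le C\Theta^{-2}.
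$$

*Proof.* Fix $y\in\mathcal Y$ and let $Z=\int L_y\,d\mu^{\otimes N}$. Draw a pool $\mathcal P$ of size $M$ and, independently, $(v_i^*)_i\sim\pi_y$. Insert each $v_i^*$ at a uniform position of site $i$, and let $P_1$ be the law of the resulting pool $\mathcal P^+$. Then $dP_1/dP_0=Z_{\mathcal P^+}/Z$ and $\pi_y=\mathbb E_{P_1}\pi_{\mathcal P^+}$. By Pinsker's inequality, it suffices to prove that $\mathcal K(y)=\mathrm{KL}(P_1\|P_0)$ satisfies $\mathbb E_y[\mathbf 1_{\mathcal Y}\mathcal K]\le C\Theta^{-4}$.

Jensen's inequality gives $\mathbb E\log Z_{\mathcal P}\le\log Z$, so
$$
\mathcal K\le\mathbb E\log(Z_{\mathcal P^+}/Z_{\mathcal P}). \tag{11}
$$
For every $y'$ we have $L_{y'}\le\kappa^{n/2}$, while $L_y\ge e^{-m/2-\kappa|y|^2/2}$. Hence
$$
\sup_{y',\mathbf w}L_{y'}(\mathbf w)\le e^{\Theta^3}\inf_{\mathbf w}L_y(\mathbf w). \tag{12}
$$
In particular, $\mathcal K$ is finite.

Take $\beta=1$ in the definition of $\bar u$. Call $\mathcal P$ *typical* for $y$ if it is regular, $\bar\Delta_1\le\sqrt\delta$, and $\mathbb E_{v\sim\mu}e^{(\bar u\cdot v)^2}\le\Theta^8$. By Lemma B.7 and Markov's inequality,
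$$
\mathbb P(y\in\mathcal Y,\ \mathcal P\text{ is not typical})\le\Theta^{-7}. \tag{13}
$$

Fix a typical $\mathcal P$. For $J\subset\{1,\dots,N\}$, let $Z_J$ be the average of $L_y$ when sites in $J$ take the values $v_i^*$ and the others are drawn from $\mathcal P$. Then $Z_{\mathcal P^+}\le\sum_JM^{-|J|}Z_J$.

Adding a neuron multiplies the likelihood by at least $(1+\kappa\alpha)^{-1/2}\ge1/(2\kappa)$. Add an independent draw from $\mu_i$ for each $i\in J$. The covariance becomes that of $N$ pool neurons plus $V_J=\sum_{i\in J}v_i^*v_i^{*\top}$. By Gaussian convolution,
$$
Z_J\le(2\kappa)^{|J|}\,\mathbb E_{\zeta\sim\mathcal N(0,V_J)}Z_{\mathcal P}(y+\zeta).
$$
Since $\operatorname{tr}V_J\le m\le\Theta$, we have $\mathbb P(|\zeta|>r/2)\le2e^{-r^2/(16\Theta)}\le\delta e^{-\Theta^3}$. By (12), this event contributes at most $\delta Z_{\mathcal P}(y)$ to the expectation. On its complement, (10) and the concavity of $\log\tilde Z$ give
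$$
Z_{\mathcal P}(y+\zeta)\le(1+2\delta)\tilde Z(y)e^{-\bar u\cdot\zeta}\le\frac{1+2\delta}{1-\sqrt\delta}\,Z_{\mathcal P}(y)e^{-\bar u\cdot\zeta}.
$$
Integrating over $\zeta$ and summing over $J$, we obtain
$$
\log\frac{Z_{\mathcal P^+}}{Z_{\mathcal P}}\le3\sqrt\delta+\sum_i\log\Big(1+\frac{2\kappa}Me^{(\bar u\cdot v_i^*)^2/2}\Big). \tag{14}
$$

Given $y$, the vector $\bar u$ is independent of $(v_i^*)_i$, so we may treat it as fixed. Let $P_0^i$ and $P_1^i$ be the marginal laws of the list at site $i$. For such a list, define
$$
F=\log\Big(1+\frac{2\kappa}M\max_{j\le M+1}e^{(\bar u\cdot v_j)^2/2}\Big).
$$
A list drawn from $P_1^i$ contains an entry with the law of $v_i^*$. So the expectation of the $i$-th summand in (14) is at most $\mathbb E_{P_1^i}F$. By the variational formula for relative entropy and Minkowski's inequality,
$$
\mathbb E_{P_1^i}F\le\tfrac12\mathrm{KL}(P_1^i\|P_0^i)+\tfrac12\log\mathbb E_{P_0^i}e^{2F}
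\le\tfrac12\mathrm{KL}(P_1^i\|P_0^i)+\frac{2\kappa}M\sqrt{(M+1)\Theta^8}.
$$
Because $P_0$ is a product measure, $\sum_i\mathrm{KL}(P_1^i\|P_0^i)\le\mathcal K$. Using (14) for typical pools and (12) for the others, (11) becomes
$$
\mathcal K\le\tfrac12\mathcal K+C\Theta^{-5}+\Theta^3\,\mathbb P(\mathcal P\text{ is not typical}\mid y).
$$
Rearranging and applying (13) completes the proof. ∎

**Annealing and Conclusion.** It remains to follow the chain. The *pool chain* is the sampler of Definition 4.1 with $\mu_i$ in place of $\mu$ at site $i$.

**Lemma B.9.** *For every regular pool, the terminal law $p^{\mathcal P}_y$ of the pool chain satisfies $\mathbb E_y[\mathbf 1_{\mathcal Y}\mathrm{TV}(p_y^{\mathcal P},\nu_1)]\le C\Theta^{-7}$.*

*Proof.* Fix $y\in\mathcal Y$. Define an auxiliary chain that starts from $\nu_0$ and uses the same proposals, with the Metropolis rule for $\nu_{\beta_k}$ at step $k$. In particular, it rejects moves out of $\Omega$. Let $p_k$ be its law after $k$ steps.

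If $b$ is the conditional density of a site, the update at that site has equilibrium flow $\min(b(v),b(v'))\mu_i(dv)\mu_i(dv')$, plus a nonnegative diagonal term. The kernel $\min$ is positive semidefinite, so the transition operator is too. For $i\in I_l$, (6) gives $\min(b(v),b(v'))\ge b(v)b(v')/2$ on $\Omega_l$. Lemma B.5 therefore shows that the spectral gap is at least $\gamma=1/(116N)$.

On $\Omega$, we have $-n\log36\le\log\det\Sigma\le m$ and $-1\le Q\le18|y|^2$. So $E$ oscillates by at most $C(n+N)$. For $C_1$ large, $\nu_{\beta_{k-1}}\le(1+\gamma/2)\nu_{\beta_k}$. Induction now gives
$$
\chi^2(p_{k-1}\|\nu_{\beta_k})\le1+\gamma,\qquad \chi^2(p_k\|\nu_{\beta_k})\le(1-\gamma)^2(1+\gamma)\le1 .
$$
The last $T/2$ steps all have $\beta_k=1$, so $\mathrm{TV}(p_T,\nu_1)\le(1-\gamma)^{T/2}\le e^{-N}$.

Couple the auxiliary chain with the pool chain. By Lemma B.3, their initial states can be made to agree except with probability $\delta$. From a common state $\mathbf w$ and proposal $\mathbf w'$, they separate with probability at most
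$$
\mathbf 1_{\mathbf w\notin\Omega_0}+\mathbf 1_{\mathbf w\in\Omega_0}\big(\min(1,\Delta(\mathbf w))+\min(1,\Delta(\mathbf w'))\big).
$$
Here we used that $\mathbf w\in\Omega_0$ implies $\mathbf w'\in\Omega$, and that $x\mapsto\min(1,e^{-x})$ is $1$-Lipschitz.

If $\mathbf w\sim\nu_{\beta_k}$, then by (6) the law of $\mathbf w'$ on the event $\mathbf w\in\Omega_0$ is dominated by $2\nu_{\beta_k}$. The separation probability thus has $\nu_{\beta_k}$-mean at most $\delta+3\bar\Delta_{\beta_k}$. By Cauchy–Schwarz, its mean under $p_{k-1}$ is at most $(3\delta+9\bar\Delta_{\beta_k})^{1/2}$. We average over $y$ using Lemma B.7 and sum over $k$. The result is at most $CT\sqrt\delta\le C\Theta^{-7}$. ∎

*Proof of Theorem 4.1.* Draw a pool from $P_0$, independently of $y$. Conditional on never selecting the same entry twice, the pool chain sees independent draws from $\mu$. Its law, averaged over the pool, is therefore within $(T+N)^2/M\le C\Theta^{-14}$ of the law of the sampler.

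The probability that $y\notin\mathcal Y$ or that the pool is irregular is at most $e^{-N}+\Theta^{-16}$. Otherwise, Lemma B.9 compares the pool chain with $\nu_1$, and Lemma B.7 compares $\nu_1$ with the pool posterior. Lemma B.8 compares the averaged pool posterior with $\pi_y$. By convexity of total variation and the triangle inequality, the expected error is at most $C\Theta^{-2}\le\varepsilon$. ∎

### B.2 Proof of Corollary 4.1

(1) Given the teacher's hidden weights $\mathbf w^*$, the labels have law $\mathcal N(0,\Sigma(\mathbf w^*))$. By matrix Chernoff, $\Sigma(\mathbf w^*)\preceq2\bar\Sigma$ except with probability $ne^{-N/(3m)}\le\varepsilon$. Apply Theorem 4.1 conditionally on $\mathbf w^*$.

(2) Take $m=n/\sigma^2$ and note that $\kappa\le1+n/\sigma^2$.

(3) Let $\mu'$ be $\mu$ conditioned on $\max_k|w\cdot x_k|\le\sqrt{20\ell}$. Then $\mathrm{TV}(\mu,\mu')\le2ne^{-10\ell}$. Under $\mu'$, both $m$ and $\kappa$ are at most $Cn\ell/\sigma^2$, so the proof of case 1 gives error at most $2\varepsilon$.

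For teacher labels, the expected error equals the total variation distance between the joint laws of $(y,\mathbf w^T)$ and $(y,\mathbf w^*)$. Replacing $\mu'$ by $\mu$ changes this distance by at most $(3N+T)\,\mathrm{TV}(\mu,\mu')\le\varepsilon$.

(4) The left side of (1) is the supremum of $(c\cdot\phi(w))^2$ over $c^\top\bar\Sigma c=1$. For such $c$, the function $F=c\cdot\phi$ satisfies $\|F\|_{L^2(\mu)}\le1$ and $\|F\|_{H^s}\le A\sqrt n/\sigma$. The Gagliardo–Nirenberg inequality on the cube states that
$$
\|F\|_\infty\le C_{d,s}\|F\|_{L^2}^{1-d/(2s)}\|F\|_{H^s}^{d/(2s)} .
$$
Hence we may take $m=C_{d,s,A}(n/\sigma^2)^{d/(2s)}$. Also $\kappa\le1+nA^2/\sigma^2$, and Theorem 4.1 applies. ∎

### B.3 Proof of Proposition 4.1

Here $m=n/2$ and $\kappa=2$, so case 1 of Corollary 4.1 applies for large $n$. The vectors $\phi(w_i)$ have independent uniform sign entries. Put $W=\Sigma(\mathbf w)-2I$, which has zero diagonal, and consider the statistic $X=y^\top Wy$.

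If $\mathbf w\sim\mu^{\otimes N}$ is independent of $y$, then given $y$ the statistic has mean zero and variance at most $2|y|^4/N$. Hence $X=O_P(n/\sqrt N)=o_P(n^2/N)$.

Under the joint law of the model, given $\mathbf w$, it has mean $\operatorname{tr}(W\Sigma)=\|W\|_F^2$ and variance at most $2\|\Sigma\|^2\|W\|_F^2$. Matrix Chernoff gives $\|\Sigma\|\le4$ with high probability. The entries $W_{kl}$ with $k<l$ are pairwise independent, with $\mathbb EW_{kl}^2=1/N$ and $\mathbb EW_{kl}^4\le3/N^2$. Thus $\|W\|_F^2=(1+o_P(1))n^2/N$. Since $n^2/N\to\infty$, it follows that $X=(1+o_P(1))n^2/N$.

The event $X>n^2/(2N)$ therefore separates the joint law from the product of its marginals. Their total variation distance, which equals $\mathbb E_y\mathrm{TV}(\pi_y,\mu^{\otimes N})$, tends to one. ∎
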